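# Temporal Message Passing Captures Linear-Time Counting of Temporal Motifs

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal motifs are small patterns of time-ordered edges, whose counts are a standard summary of a temporal graph. Linear-time counting algorithms are known for a few motifs, and it has been open which others admit one. We answer this question for all motifs and all their linear combinations. Each such count is either computed by temporal message passing with sums and polynomials, and so in linear time, or it is at least as hard as counting triangles in a static graph. Analogous dichotomies hold for counting within a time window and for counting after every event of a stream, where messages travel only forward in time. For the connected δ-temporal motifs of Paranjape, Benson, and Leskovec we list the easy cases explicitly: they form three families of stars.

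## 1 Introduction

*Temporal motifs* (Kovanen et al. 2011; Paranjape, Benson, and Leskovec 2017) describe short sequences of interactions, such as a message that is answered and then forwarded. Their counts are used to analyse communication, financial, and social networks. These networks can have billions of timestamped edges, so it matters whether a count can be obtained in linear time.

Paranjape, Benson, and Leskovec gave linear-time algorithms for motifs with two nodes and for stars with three nodes and three edges. They left open both the extension of their fast algorithms to larger motifs and the question of lower bounds. Which motifs can be counted in linear time? Which counts can be maintained in constant time per edge? Does one algorithm cover all the easy cases?

The static theory does not answer these questions, because order constraints can cancel. Consider a node that sends four messages to two recipients, in the order $aabb$, $abab$, or $abba$. We will see that each of these motifs is hard to count within a time window. Their sum, however, only asks for two pairs of parallel edges, and a sliding window computes it.

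Our approach comes from the study of temporal graph neural networks. Wałęga and Rawson (2024) compile a temporal graph into a static knowledge graph, so that temporal message passing becomes ordinary message passing. They do it in two ways. In their *global* construction an edge carries only what was known at its own time. In their *local* construction, information about later edges can travel along earlier ones. We show that versions of these two constructions mark the limits of streaming and of linear-time motif counting.

**Contributions.** We prove the following, where $m$ is the number of timestamped edges.

- Every linear combination of motif counts is computed by two-way message passing in time $O(m)$, or triangle counting reduces to it in linear time (Theorem 7).
- Every such combination is maintained by one-way message passing with $O(1)$ dictionary operations per edge, or triangle counting reduces to computing its values on all prefixes (Theorem 8).
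- The first dichotomy extends to time windows (Theorem 9). For single connected motifs it becomes an explicit list (Theorem 10).

The algorithms and reductions are unconditional, and can be constructed from the motifs. The two sides of each dichotomy exclude each other unless triangles can be counted in near-linear time.

## 2 Background

**Temporal graphs.** Fix a finite set of labels, which is a singleton for unlabelled graphs. An *event* $x$ has a tail $x_1$, a head $x_2\neq x_1$, a label, and an integer time $t(x)$. A *temporal graph* $TG$ is a sequence of $m$ events with strictly increasing times. We use the word RAM; nodes are integers bounded by $O(m)$, and times fit in a word. Motifs are fixed, so constants may depend on them.

**Motifs.** A *pattern* $H$ is a non-empty directed edge-labelled multigraph without loops or isolated vertices. An *order* of $H$ is a word listing each edge once. A *motif* is a pair $M=(H,\sigma)$ of a pattern and an order. Isomorphisms of motifs preserve the order, so there is at most one between any two motifs.

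A *match* $\varphi$ of $H$ maps vertices to nodes and edges to events, preserving tails, heads, and labels. It is *proper* if it is injective on edges. In this case $\mathrm{ord}(\varphi)$ lists the edges by the times of their images. For a rational-valued function $g$ on orders we let

$$\#(H,g)=\sum_{\varphi\text{ proper}} g(\mathrm{ord}(\varphi)).$$

For $M=(H,\sigma)$, we let $\hom(M)$ count the proper matches with $\mathrm{ord}(\varphi)=\sigma$. Those that are also injective on vertices are the *instances* of $M$, counted by $\mathrm{inst}(M)$. Möbius inversion gives

$$\mathrm{inst}(M)=\sum_\pi \mu(\pi)\hom(M/\pi),\qquad \mu(\pi)=\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!, \tag{1}$$

where $\pi$ ranges over the vertex partitions with no edge inside a block. Different partitions give non-isomorphic motifs.

**Motif parameters.** A *motif parameter* is a finite rational combination $F=\sum_M c_M\hom(M)$ over non-isomorphic motifs. This covers combinations of instance counts, as well as walks, undirected patterns, and partially ordered patterns. We write $g_H(\sigma)=c_{(H,\sigma)}$, and say that $H$ *occurs* in $F$ if $g_H\neq0$. An occurring pattern is *leading* if it has the most edges and, subject to this, the most vertices.

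The *history* of $F$ is the list of its values on all prefixes of $TG$. The *windowed* parameter $F_\delta$ counts only matches whose times differ by at most $\delta$, where the integer $\delta\geq1$ is part of the input. Thus $\mathrm{inst}(M)_\delta$ is the usual δ-temporal motif count.

**Join trees.** A *hypergraph* is a non-empty finite set of *atoms* $e$, each with a finite set $\mathrm{var}(e)$ of variables. A pattern is a hypergraph whose atoms are its edges and whose variables are its vertices. Orders of a hypergraph are words listing each atom once.

A *join tree* is a tree on the atoms in which the atoms containing any given variable are connected. Equivalently, every atom on the path between $e$ and $f$ contains $\mathrm{var}(e)\cap\mathrm{var}(f)$. The *primal graph* joins variables that share an atom. A join tree exists if and only if the primal graph is chordal and each of its cliques lies within an atom (Beeri et al. 1983).

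A *database* gives each atom $e$ a set of tuples over $\mathrm{var}(e)$. An *answer* is a choice of one tuple per atom such that the tuples agree on shared variables.

**Triangle-hardness.** A problem is *triangle-hard* if the triangles of a graph with $m$ edges can be counted in time $O(m)$ with $O(1)$ calls to the problem, each on $O(m)$ events. The algorithm of Alon, Yuster, and Zwick (1997) counts triangles in time $O(m^{2\omega/(\omega+1)})$, which is $m^{4/3}$ even if the matrix multiplication exponent $\omega$ is 2. It is conjectured that even detecting a triangle needs time $m^{1+\Omega(1)}$ (Abboud and Vassilevska Williams 2014).

## 3 Related Work

Exact algorithms have been developed for particular temporal motifs, including triangles (Pashanasangi and Seshadhri 2021) and butterflies (Cai et al. 2023). Hardness results for stars (Liu, Benson, and Charikar 2019) and paths (Enright, Meeks, and Molter 2023) concern patterns of growing size, so they do not locate the boundary of linear time. Heeg et al. (2025) study message passing between events from the viewpoint of distinguishing power.

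More is known for static queries. Acyclic joins are evaluated along join trees (Yannakakis 1981), and cyclic joins encode triangles or their higher-arity analogues (Brault-Baron 2013). Lemma 14 is an instance of that encoding. Linear combinations of static pattern counts were classified, in the parameterised sense, by Curticapean, Dell, and Marx (2017), whose viewpoint we follow. Abo Khamis et al. (2019) and Wang and Yi (2022) give algorithms for joins with comparisons, and Abo Khamis et al. (2022) give a dichotomy for Boolean intersection joins. For unordered queries under insertions and deletions there are the dichotomies of Berkholz, Keppeler, and Schweikardt (2017). Pinto and Riveros (2024) combine hierarchical queries with sequencing.

Our tree counts are temporal analogues of the corner trees that Even-Zohar and Leng (2021) use for permutations. Dudek and Gawrychowski (2020) relate permutation patterns of length four to 4-cycles, and their reduction is a precursor of our signed sums over reorderings. Jumps of functions on orders go back to Varchenko and Gelfand (1987). Lemma 11 is a form of the pairing between graphs and Lie brackets (Sinha and Walter 2011). To our knowledge, the converse in Theorem 5 and the resulting classifications are new.

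## 4 Temporal Message Passing

Following Wałęga and Rawson (2024), we turn $TG$ into two knowledge graphs. Ours have events as nodes, and record the order of times instead of their differences.

**Definition 1.** The knowledge graph $\mathcal K_\to(TG)$ has the events of $TG$ as nodes, coloured by their labels. For each $\rho\subseteq\{1,2\}^2$ it has a relation $\rho^<$, with an edge from $y$ to $x$ if

- $y_i=x_j$ for all $(i,j)\in\rho$, and
- $t(y)<t(x)$.

The graph $\mathcal K_\leftrightarrow(TG)$ also has the relations $\rho^>$, defined with $t(y)>t(x)$.

Let $\mathcal N_R(x)$ be the set of events with an $R$-edge to $x$. A *model* starts from the one-hot encoding $\mathbf h^{(0)}_x$ of the label of $x$. For a fixed number $L$ of layers it computes

$$\mathbf h^{(\ell)}_x=\mathsf{COM}^{(\ell)}\Big(\mathbf h^{(\ell-1)}_x,\ \Big(\sum_{y\in\mathcal N_R(x)}\mathbf h^{(\ell-1)}_y\Big)_R\Big),$$

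where each $\mathsf{COM}^{(\ell)}$ is a polynomial map with rational coefficients. The output is the scalar $\sum_x\mathbf h^{(L)}_x$. The model is *one-way* if it runs on $\mathcal K_\to(TG)$, and *two-way* if it runs on $\mathcal K_\leftrightarrow(TG)$. Both classes are closed under linear combinations.

**Theorem 2.** *A two-way model can be evaluated in time $O(m)$. The history of a one-way model can be computed in time $O(m)$, and online with $O(1)$ arithmetic and dictionary operations per event.*

*Proof sketch.* Each aggregation is a prefix or suffix sum over the events with given endpoints. ∎

On static graphs, message passing is tied to counting trees (Dvořák 2010). The trees relevant here are join trees $T$ whose edges have been oriented. We let $\chi_T(\sigma)=1$ if $e$ precedes $f$ in $\sigma$ for every arc $e\to f$ of $T$, and $\chi_T(\sigma)=0$ otherwise. We call $T$ *rooted at $r$* if all its arcs point towards $r$.

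For a pattern $H$, the *tree count* $\mathrm{tr}(H,T)$ is the number of matches, proper or not, with $t(\varphi(e))<t(\varphi(f))$ for every arc $e\to f$.

**Theorem 3.** *For any pattern $H$ and oriented join tree $T$ of $H$:*

- *$\mathrm{tr}(H,T)$ is computed by a two-way model, and by a one-way model if $T$ is rooted;*
- *$\mathrm{tr}(H,T)-\#(H,\chi_T)$ is a motif parameter whose patterns arise from $H$ by merging edges, and have fewer edges than $H$.*

*Proof sketch.* The model performs dynamic programming along $T$. The difference counts the improper matches. ∎

## 5 Bracket Witnesses

We now identify what prevents a function on orders from being a combination of the functions $\chi_T$.

A *bracket* is an atom, or an expression $[\alpha,\beta]$ formed from two brackets. A *bracket product* for a hypergraph $H$ is a sequence $\tau=\tau_1\cdots\tau_n$ of brackets that uses each atom exactly once. The rule $[\alpha,\beta]=\alpha\beta-\beta\alpha$ expands $\tau$ into a signed sum of orders, which defines $g(\tau)$ by linearity.

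The set of atoms in a subexpression $[\alpha,\beta]$ is a *cluster*. The hypergraph $H[\tau]$ is obtained by adding, for each cluster $C$, a fresh variable $z_C$ to all atoms of $C$.

**Definition 4.** A *witness* for $g$ is a bracket product $\tau$ such that $g(\tau)\neq0$ and $H[\tau]$ has no join tree.

For example, let $P$ be the path with edges $e_1=ab$, $e_2=bc$, and $e_3=cd$. Let $g$ be the indicator of the order $e_2e_1e_3$. Then $\tau=e_2[e_1,e_3]$ is a witness, since $g(\tau)=1$ and no atom contains the clique $\{b,c,z_{\{e_1,e_3\}}\}$.

Our central result is that witnesses are the only obstruction.

**Theorem 5.** *For any hypergraph $H$ and function $g$ on its orders, the following are equivalent:*

- *$g$ has no witness;*
- *$g$ is a linear combination of functions $\chi_T$, for oriented join trees $T$ of $H$.*

*If these hold and $g$ vanishes on all orders that do not end in $r$, the trees can be chosen rooted at $r$.*

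*Proof sketch.* We move one atom $e$ through the order and consider the jump of $g$ as $e$ passes an atom $f$. This jump is a function without a witness on the hypergraph in which $e$ and $f$ are merged. By induction it is a combination of trees, which we lift to $H$ and subtract. For a suitable $e$, the jumps can be removed one at a time without restoring any already removed. Afterwards the position of $e$ is irrelevant. ∎

Witnesses also yield reductions. Let $g^r$ agree with $g$ on the orders ending in $r$, and vanish on all others.

**Theorem 6.** *Let $H$ be a leading pattern of a motif parameter $F$.*

- *If $g_H$ has a witness, then computing $F$ is triangle-hard.*
- *If $g_H^r$ has a witness for some edge $r$, then computing the history of $F$ is triangle-hard.*

*Proof sketch.* Given a database for $H[\tau]$, we represent each value of $z_C$ by an interval of time. We then take a signed sum over the two ways of ordering each bracket. All matches cancel except those that agree on every $z_C$. This counts the answers of $H[\tau]$, which can encode triangles. ∎

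## 6 Complexity of Motif Parameters

We first consider a single evaluation.

**Theorem 7.** *Every motif parameter $F$ is computed by a two-way model, or computing it is triangle-hard. The latter holds whenever $g_H$ has a witness for some occurring pattern $H$ with the most edges.*

*Proof.* Repeat the following while some pattern occurs. Choose a leading pattern $H$, and stop if $g_H$ has a witness. Otherwise write $g_H=\sum_Ta_T\chi_T$ by Theorem 5, and subtract

$$\frac1{|\mathrm{Aut}(H)|}\sum_Ta_T\,\mathrm{tr}(H,T) \tag{2}$$

from the current parameter. Here automorphisms may also permute parallel edges. They act freely on orders, and the orbits are the isomorphism classes of motifs on $H$. Hence these motifs contribute exactly $\#(H,g_H)/|\mathrm{Aut}(H)|$ to the parameter. By Theorem 3, the subtraction removes $H$ and otherwise affects only patterns with fewer edges. So the procedure terminates.

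If it reaches zero, then $F$ is a combination of tree counts, and a two-way model computes it. If it stops at a witness, the remaining parameter is triangle-hard by Theorem 6. This parameter differs from $F$ by a quantity computable in time $O(m)$, so $F$ is triangle-hard too.

Finally, removing a pattern does not affect other patterns with equally many edges. This proves the last claim. ∎

All steps are effective, so the procedure outputs either a model or a reduction. The same holds for streams.

**Theorem 8.** *Every motif parameter $F$ is computed by a one-way model, or computing its history is triangle-hard.*

*Proof.* Run the same procedure, but stop if some $g_H^r$ has a witness. If none has, then $g_H=\sum_rg_H^r$ is a combination of rooted trees by Theorem 5. So (2) is computed by a one-way model, whose history takes time $O(m)$. If the procedure stops at a witness, apply the second part of Theorem 6. ∎

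This lower bound applies to amortised update time, and even to algorithms that see the whole stream in advance.

The two mechanisms differ. Take the path $P$ above, with arcs $e_2\to e_1$ and $e_2\to e_3$. Its tree count is the number of three-step walks whose middle event comes first, and a two-way model computes it. However, $g_P^{e_3}$ is the indicator of $e_2e_1e_3$, so the history is triangle-hard.

To handle windows, we extend each label with a mark, *old* or *new*. For a motif $M$ with order $e_1\cdots e_k$ and $1\le j\le k$, let $M^{(j)}$ have the order $e_{j+1}\cdots e_ke_1\cdots e_j$, with $e_1,\dots,e_j$ old and the other edges new. We let

$$F^\circ=\sum_Mc_M\sum_j\hom(M^{(j)}).$$

**Theorem 9.** *If $F^\circ$ is computed by a two-way model, then $F_\delta$ is computable in time $O(m)$. If $F^\circ$ is triangle-hard, so is $F_\delta$. Hence every windowed parameter is computable in time $O(m)$ or is triangle-hard.*

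*Proof sketch.* Cut time into epochs of length $\delta$ and lay consecutive epochs over each other. The window condition becomes an order constraint. ∎

## 7 Classification of δ-Temporal Motifs

We now return to the original question, on single unlabelled motifs. A motif is a *star* if some vertex, its *centre*, lies on every edge. The other endpoint of an edge is its *leaf*. The *direction* of an edge is towards or away from the centre.

**Theorem 10.** *Let $M$ be a weakly connected unlabelled motif. Then $\mathrm{inst}(M)_\delta$ is computable in time $O(m)$ if $M$ is a star and one of the following holds:*

1. *it has at most three edges;*
2. *all its edges, with at most one exception, have the same leaf;*
3. *its edges have distinct leaves, and all edges after the first, or all edges before the last, have the same direction.*

*For every other $M$, computing $\mathrm{inst}(M)_\delta$ is triangle-hard.*

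*Proof sketch.* Families 1 and 2 lead only to stars with at most one repeated leaf, and these admit no witnesses. Family 3 reduces to symmetric polynomials over a sliding window. A motif that is not a star has a quotient with a cycle. For each remaining star we find a witness in which two leaves and two clusters form a chordless 4-cycle. ∎

The window can make a difference. Without it, the star $aabb$ is counted in linear time, as $\hom(aabb)-\hom(aaaa)$ is a difference of tree counts. With it, this star is triangle-hard.

## 8 Conclusions

Unless triangles can be counted in near-linear time, temporal message passing computes every motif parameter that any near-linear algorithm computes. Its one-way form computes every parameter that can be maintained in subpolynomial time per event. In both cases the easy parameters have optimal algorithms. Our results assume distinct timestamps, and they do not determine the exact exponents of the hard motifs.

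# Appendix

## A Proof Details for Temporal Message Passing

**Proof of Theorem 2.** For each layer and each $\rho$, keep a dictionary of sums and scan the events in time order. An event $x$ first reads the entry with key $(x_j)_{(i,j)\in\rho}$, which is its aggregate for $\rho^<$. It then adds its own embedding to the entry with key $(x_i)_{(i,j)\in\rho}$. For $\rho^>$, scan backwards.

Offline, radix sorting replaces the $O(m)$ keys by array indices. All numbers have a fixed common denominator and numerators bounded by $m^{O(1)}$, so each operation takes constant time.

In a one-way model the embeddings of $x$ do not depend on later events. Hence all layers can be computed when $x$ arrives, and the history consists of the partial sums of $\mathbf h_x^{(L)}$. ∎

**Proof of Theorem 3.** Since $T$ is a join tree, a label-preserving map from edges to events defines a match exactly when neighbours in $T$ agree on their shared vertices.

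Hang $T$ from an atom $r$, choosing its root if it is rooted. For a child $f$ of $e$, let $\rho$ contain the pairs $(i,j)$ such that endpoint $i$ of $f$ is endpoint $j$ of $e$. Let $R_f$ be $\rho^<$ if the arc is $f\to e$, and $\rho^>$ otherwise. Define

$$h_e(x)=\mathbf 1[x\text{ has the label of }e]\prod_{f\text{ child of }e}\ \sum_{y\in\mathcal N_{R_f}(x)}h_f(y).$$

By induction, $h_e(x)$ counts the valid assignments of the subtree below $e$ that send $e$ to $x$. So $\mathrm{tr}(H,T)=\sum_xh_r(x)$. A model computes these values with one layer per level of $T$. If $T$ is rooted, only the relations $\rho^<$ are used.

The proper matches contribute $\#(H,\chi_T)$. Group the other matches by the partition of edges according to their images. For one partition, merge the edges of each class, identifying their tails and identifying their heads. If this creates a loop or merges different labels, the group is empty. Otherwise the group consists of the proper matches of the merged pattern whose order satisfies the constraints of $T$. Their number is a motif parameter. ∎

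## B Proof Details for Bracket Witnesses

For distinct atoms $e$ and $f$, let $H/ef$ replace them by one atom with variables $\mathrm{var}(e)\cup\mathrm{var}(f)$. If $ef$ is an edge of a join tree $T$, then the contraction $T/ef$ is a join tree of $H/ef$. We call $e$ and $f$ *partners* if they are adjacent in some join tree.

The *jump* $\partial_{ef}g$ is a function on the orders of $H/ef$. Writing $\bullet$ for the merged atom, it is

$$(\partial_{ef}g)(u\bullet v)=g(u\,ef\,v)-g(u\,fe\,v).$$

If $\tau$ arises from a bracket product $\tau'$ by substituting $[e,f]$ for $\bullet$, then $g(\tau)=(\partial_{ef}g)(\tau')$. Swapping two adjacent letters changes only their mutual comparison, so

$$\partial_{ef}\chi_T=\begin{cases}\chi_{T/ef}&\text{if }e\to f\text{ is an arc of }T,\\-\chi_{T/ef}&\text{if }f\to e\text{ is an arc of }T,\\0&\text{otherwise.}\end{cases} \tag{3}$$

We call $g$ *tame* if it has no witness. The tame functions form a vector space.

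**Lemma 11.** *For every oriented join tree $T$, the function $\chi_T$ is tame.*

*Proof.* We show that if $\chi_T(\tau)\neq0$, then every cluster of $\tau$ is connected in $T$. This makes $T$ a join tree of $H[\tau]$.

We use induction on the number of clusters. If there is one, choose an innermost bracket $[e,f]$ and replace it by $\bullet$ to obtain $\tau'$. By (3), $ef$ is an edge of $T$ and $\chi_{T/ef}(\tau')\neq0$. So the clusters of $\tau'$ are connected in $T/ef$. The clusters of $\tau$ are their preimages together with $\{e,f\}$, and these are connected in $T$. ∎

**Lemma 12.** *If $g$ is tame and $\partial_{ef}g\neq0$, then $e$ and $f$ are partners and $\partial_{ef}g$ is tame on $H/ef$.*

*Proof.* Take any $\tau'$ with $(\partial_{ef}g)(\tau')\neq0$, and substitute $[e,f]$ for $\bullet$ to obtain $\tau$. Since $g(\tau)\neq0$, the hypergraph $H[\tau]$ has a join tree $T$. The variable $z_{\{e,f\}}$ occurs only in $e$ and $f$, so $ef$ is an edge of $T$. As $T$ is also a join tree of $H$, these atoms are partners. Moreover, $T/ef$ is a join tree of $(H/ef)[\tau']$, so $\tau'$ is not a witness. ∎

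**Lemma 13.** *Let $H$ have a join tree and at least two atoms, and let $r$ be an atom. There is an atom $e\neq r$ such that:*

- *$e$ is a leaf of some join tree;*
- *the sets $\mathrm{var}(e)\cap\mathrm{var}(f)$, over all partners $f$ of $e$, form a chain under inclusion.*

*Proof.* Choose a join tree $T$ and an atom $e$ that together maximise the distance from $r$ to $e$. Then $e\neq r$, and $e$ is a leaf of $T$.

Let $ef$ be an edge of a join tree $T_0$, and put $Y=\mathrm{var}(e)\cap\mathrm{var}(f)$. The path from $e$ to $f$ in $T$ has an edge $pq$ whose ends lie in different components of $T_0-ef$. Both $p$ and $q$ contain $Y$, because they lie on this path. Conversely, the path from $p$ to $q$ in $T_0$ passes through $e$ and $f$. Hence $\mathrm{var}(p)\cap\mathrm{var}(q)=Y$.

It follows that $T-pq+ef$ is a join tree. Indeed, only the subtrees of variables in $Y$ use the edge $pq$, and $ef$ reconnects them. If $pq$ were not on the path from $e$ to $r$ in $T$, then $f$ would be farther from $r$ in the new tree than $e$ is in $T$. This contradicts our choice.

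So $pq$ lies on that path, say with $q$ nearer to $r$. Then

$$Y\subseteq\mathrm{var}(e)\cap\mathrm{var}(q)\subseteq\mathrm{var}(p)\cap\mathrm{var}(q)=Y.$$

Thus each set in question is $\mathrm{var}(e)\cap\mathrm{var}(q)$ for some $q$ on the path from $e$ to $r$. These sets decrease along the path. ∎

**Proof of Theorem 5.** Lemma 11 gives one implication. We prove the other, together with the claim on roots, by induction on the number of atoms. The *rooted case* is the one in which $g$ vanishes on orders not ending in $r$. In the unrooted case we choose $r$ arbitrarily.

The claim is trivial for one atom and for $g=0$. Otherwise some order has a non-zero value, so tameness gives $H$ a join tree. Take $e$ from Lemma 13. List its partners as $f_1,\dots,f_n$, so that the sets $Y_i=\mathrm{var}(e)\cap\mathrm{var}(f_i)$ satisfy $Y_1\subseteq\dots\subseteq Y_n$.

*Step 1: removing the jumps.* Suppose that $g$ is tame, that $\partial_{ef_j}g=0$ for all $j<i$, and that $\partial_{ef_i}g\ne0$. By Lemma 12 and induction,

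$$\partial_{ef_i}g=\sum_{T'}a_{T'}\chi_{T'}$$

for oriented join trees $T'$ of $H/ef_i$. In the rooted case the jump vanishes on orders not ending in the image of $r$, so we take all $T'$ rooted there.

We lift each $T'$ to a tree $T$ on the atoms of $H$. Replace $\bullet$ by the edge $ef_i$. Attach each neighbour $p$ of $\bullet$ to $f_i$ if $\mathrm{var}(p)\cap\mathrm{var}(e)\subseteq\mathrm{var}(f_i)$, and to $e$ otherwise.

In the second situation, consider any join tree of $H$ containing the edge $ef_i$. The path from $p$ to $e$ in it avoids $f_i$, so the path from $p$ to $f_i$ passes through $e$. Hence $\mathrm{var}(p)\cap\mathrm{var}(f_i)\subseteq\mathrm{var}(e)$. In both situations, therefore, the atom to which $p$ is attached contains every variable that $p$ shares with $\bullet$. Since $e$ and $f_i$ are adjacent, $T$ is a join tree of $H$.

In particular, any $p$ attached to $e$ is a partner $f_j$. By the attachment rule $Y_j\not\subseteq Y_i$, so $j>i$. Thus $T$ has no edge $ef_j$ with $j<i$.

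Keep the orientations inherited from $T'$, and orient $ef_i$ towards $r$. In the rooted case $T$ is then rooted at $r$. By (3), we can choose signs so that $h=\sum_{T'}\pm a_{T'}\chi_T$ satisfies

$$\partial_{ef_i}h=\partial_{ef_i}g,\qquad \partial_{ef_j}h=0\quad\text{for }j<i.$$

Replace $g$ by $g-h$. This function is tame by Lemma 11, and its first $i$ jumps vanish. In the rooted case it still vanishes on orders not ending in $r$.

After doing this for $i=1,\dots,n$, the jumps between $e$ and its partners vanish. By Lemma 12, so do the jumps between $e$ and all other atoms. Hence the remaining $g$ does not depend on the position of $e$.

*Step 2: removing the atom.* In the rooted case, moving $e$ to the end shows that $g=0$, and we are done.

In the unrooted case, $g$ is given by a function $g'$ on the orders of $H-e$. Let $p$ be the neighbour of $e$ in a join tree where $e$ is a leaf. Then $p$ contains every variable that $e$ shares with another atom.

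We claim that $g'$ is tame. If $g'(\tau')\neq0$, then $g(\tau'e)\neq0$, so $H[\tau'e]$ has a join tree. Let $q$ be the neighbour of $e$ on the path to $p$ in this tree. As $e$ lies in no cluster, $q$ contains every variable that $e$ shares with another atom. Contracting $eq$ therefore gives a join tree of $(H-e)[\tau']$, which proves the claim.

By induction, $g'$ is a combination of functions $\chi_{T'}$ for oriented join trees of $H-e$. Attaching $e$ to $p$ turns each $T'$ into a join tree of $H$. The functions for the two orientations of the new edge sum to $\chi_{T'}$. So $g$ has the required form. ∎

**Lemma 14.** *Let $H$ be a pattern and $\tau$ a bracket product such that $H[\tau]$ has no join tree. From a graph $G$ with $m$ edges we can build, in time $O(m)$, a database for $H[\tau]$ whose number of answers is six times the number of triangles in $G$.*

*Proof.* We first find a cycle of variables $y_1,\dots,y_q$ in the primal graph, with $q\geq3$, such that each atom contains none of them, one of them, or exactly two consecutive ones.

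A chordless cycle of length at least four has this property. If there is none, take a minimal clique $Y$ that lies in no atom. It suffices to show that $|Y|=3$, and clearly $|Y|\geq3$. If $Y$ contains three vertices of $H$, these already lie in no atom, so $|Y|=3$. Two clusters whose variables are adjacent are nested, so the variable of the larger one could be dropped from $Y$. Hence $Y$ has at most one cluster variable, and $|Y|=3$ in the remaining case too.

Delete the isolated vertices of $G$. Give each variable outside the cycle a single constant value, and let the $y_i$ range over the vertices of $G$. In atoms containing $y_1y_2$, $y_2y_3$, or $y_qy_1$, require the two values to be adjacent in $G$. In atoms containing $y_iy_{i+1}$ with $3\le i<q$, require them to be equal. Each atom has $O(m)$ tuples, and the answers correspond to the ordered triangles. ∎

**Proof of Theorem 6.** Let $g$ be $g_H$ or $g_H^r$, as appropriate. Let $\tau=\tau_1\cdots\tau_n$ be a witness for $g$, and take the database from Lemma 14.

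*Step 1: the temporal graphs.* For each edge $e=ab$ of $H$ and each of its tuples $d$, create an event from node $(a,d(a))$ to node $(b,d(b))$, with the label of $e$. We say that this event has *colour* $e$, and we associate with it the values $d(z_C)$.

Let $s$ assign a sign $s_C\in\{1,-1\}$ to each cluster. For a bracket $\alpha$ of $\tau$ and a set $X$ of events whose colours occur in $\alpha$, define a list $L_s(\alpha,X)$ as follows.

- If $\alpha$ is an atom, list $X$ in a fixed order.
- If $\alpha=[\beta,\gamma]$ has cluster $C$, partition $X$ by the value of $z_C$. Call the parts *$C$-blocks*, and list them by increasing value. Split each block by colour into $X_\beta$ and $X_\gamma$. Write it as $L_s(\beta,X_\beta)L_s(\gamma,X_\gamma)$ if $s_C=1$, and with these two lists exchanged otherwise.

Concatenate the lists for $\tau_1,\dots,\tau_n$, each applied to all events of its colours, and assign times $1,2,\dots$. Radix sorting builds the resulting temporal graph $TG_s$ in time $O(m)$.

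Let $\Phi$ be the set of matches of $H$ that send each edge $e$ to an event of colour $e$. These matches are proper, and $\Phi$ does not depend on $s$. Put

$$N_s=\sum_{\varphi\in\Phi}g(\mathrm{ord}_s(\varphi)).$$

*Step 2: computing $N_s$.* Let $E$ be the edge set of $H$, and let $TG_s[S]$ keep the events with colours in $S$. For $g=g_H$ we claim that

$$N_s=\sum_{S\subseteq E}(-1)^{|E\setminus S|}F(TG_s[S]). \tag{4}$$

By inclusion–exclusion, the right side counts the proper matches of motifs $M$ that use every colour, each with weight $c_M$. Consider such a match with $c_M\neq0$. Since $H$ is leading, $M$ has exactly $|E|$ edges. Colours of events and first components of nodes define a homomorphism from the pattern of $M$ to $H$. It is bijective on edges, and hence surjective on vertices. Since $H$ is leading, it is an isomorphism.

Isomorphisms of motifs are unique, so these matches correspond bijectively to the $\varphi\in\Phi$ with $(H,\mathrm{ord}_s(\varphi))\cong M$. This proves (4).

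For $g=g_H^r$ we use the history of $F$ on $TG_s[S]$. Its increment at an event is the weighted number of proper matches ending at that event. In (4), replace $F(TG_s[S])$ by the sum of the increments at events of colour $r$. The same argument then gives $N_s$.

*Step 3: cancellation.* Call $\varphi\in\Phi$ *coherent* if, for every cluster $C$, the events $\varphi(C)$ lie in one $C$-block. This holds exactly when, for every $C$, these events agree on $z_C$. So the coherent matches are the answers of the database.

If $\varphi$ is coherent, then $\mathrm{ord}_s(\varphi)$ is the word obtained from $\tau$ by ordering each bracket as $s$ prescribes. Hence

$$\sum_s\Big(\prod_Cs_C\Big)g(\mathrm{ord}_s(\varphi))=g(\tau).$$

Otherwise take a minimal cluster $C$ such that $\varphi(C)$ does not lie in one $C$-block, and let $[\beta,\gamma]$ be its bracket. By minimality, the events chosen for $\beta$ lie in one $C$-block, and those chosen for $\gamma$ lie in another. Changing $s_C$ only exchanges the two lists inside each $C$-block, so it does not change $\mathrm{ord}_s(\varphi)$. The terms of the sum above thus cancel in pairs.

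Therefore $\sum_s(\prod_Cs_C)N_s$ is $6g(\tau)$ times the number of triangles. Since $g(\tau)\neq0$, and there are only constantly many $s$ and $S$, this is the required reduction. ∎

## C Proof Details for Complexity of Motif Parameters

**Proof of Theorem 9.** Write each time as $i\delta+o$ with $0\le o<\delta$, and call $i$ its *epoch* and $o$ its *offset*. Let $TG_i$ consist of the events of epoch $i$, marked old, and those of epoch $i+1$, marked new. Order them by offset, placing the new event first in a tie, and use their ranks as times.

Consider a proper match with order $e_1\cdots e_k$ whose first event is in epoch $i$. It fits in the window exactly when one of the following holds:

- all its events are in epoch $i$;
- for some $j<k$, its first $j$ events are in epoch $i$, the others are in epoch $i+1$, and the offset of the last event is at most that of the first.

These are precisely the matches counted in $TG_i$ by $\hom(M^{(k)})$ and $\hom(M^{(j)})$, respectively. Hence

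$$F_\delta(TG)=\sum_iF^\circ(TG_i). \tag{5}$$

The non-empty graphs $TG_i$ have $2m$ events in total. They can be built by merging, and their nodes renumbered, in time $O(m)$. This proves the first claim.

Conversely, let $TG'$ be a marked temporal graph, with times $1,\dots,m$ without loss of generality. Put $\delta=m+1$, add $\delta$ to the times of the new events, and erase the marks. Call the result $TG$, and let $TG^{\rm new}$ be its part formed by the new events. Then $TG_0=TG'$. Also, $F^\circ$ vanishes on graphs without old events. So (5) gives

$$F^\circ(TG')=F_\delta(TG)-F_\delta(TG^{\rm new}).$$

This proves the second claim. The third follows from Theorem 7. ∎

## D Proof Details for Classification of δ-Temporal Motifs

**Proof of Theorem 10.** Let $F=\mathrm{inst}(M)$, expanded by (1), and let $\sigma=e_1\cdots e_k$ be the order of $M$. All patterns occurring in $F$ or $F^\circ$ have $k$ edges. If $M$ is a star, its loopless quotients only merge leaves.

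*Families 1 and 2.* Call a star pattern *simple* if at most one of its leaves lies on several edges. For these two families, every pattern occurring in $F^\circ$ is a simple star.

Merging edges of a simple star either creates a loop or gives a simple star. Indeed, a class of merged edges either contains an edge of the repeated leaf, or has a leaf of its own. So the procedure of Theorem 7 meets only simple stars.

For a simple star $H$, every $H[\tau]$ has a join tree. Build it from the innermost brackets outwards. For $[\alpha,\beta]$, connect the trees of $\alpha$ and $\beta$ by one edge, choosing on each side an atom with the repeated leaf if there is one. Connect the factors of $\tau$ successively in the same way. Each cluster is then connected, and so are the atoms with the repeated leaf. Hence the procedure finds no witness, and Theorem 9 gives time $O(m)$.

*Family 3.* By reversing time, assume that $e_2,\dots,e_k$ have the same direction. An image of $e_1$, at time $t$, determines a centre $c$ and a leaf $v$. Let $n_u$ count the events between $c$ and $u$ that have the direction of $e_2,\dots,e_k$ and a time in $(t,t+\delta]$.

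The number of instances starting with this event is the elementary symmetric polynomial of degree $k-1$ in the numbers $n_u$ with $u\neq v$. By Newton's identities, it is determined by $n_v$ and the power sums $\sum_un_u^j$ for $1\le j<k$. A sliding window maintains these values for all centres in total time $O(m)$.

*A criterion for hardness.* Let $H$ be a quotient pattern of $M$, and mark a non-empty set of its edges old and the others new. By the definition of $F^\circ$, the coefficient function of this marked pattern is

$$g^\circ(vu)=g_H(uv) \tag{6}$$

whenever $u$ lists the old edges and $v$ the new ones. It vanishes on all other orders. If all edges are old, then $g^\circ=g_H$. By Theorems 7 and 9, it suffices to find a witness for one such function.

*Motifs that are not stars.* The underlying simple undirected graph of $M$ has a cycle, or is a tree containing a path with three edges. In the latter case, merging the ends of this path creates a triangle and no loop. So some quotient $H$ has no join tree. By (1) we have $g_H(\sigma)\neq0$, so $\sigma$ itself is a witness.

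*The remaining stars.* Let $M$ be a star with $k\geq4$ edges. Let $\ell_i$ and $d_i$ be the leaf and direction of $e_i$. We use quotients $H$ with exactly two leaves. By (1), all non-zero values of $g_H$ have the same sign. Moreover, an order has a non-zero value only if its directions are $d_1,\dots,d_k$ and it has equal leaves at positions $i,j$ whenever $\ell_i=\ell_j$.

Let $I$ and $J$ be disjoint sets of edges, each containing two different leaves of $M$. A graph with at most two edges is bipartite, so some quotient $H$ with two leaves $a,b$ has both leaves in $I$ and both in $J$. We say that $H$ *splits* $I$ and $J$. If $I$ and $J$ are clusters of $\tau$, then $a,z_I,b,z_J$ is a chordless cycle, so $H[\tau]$ has no join tree.

Call an index $i<k$ a *change* if $\ell_i\neq\ell_{i+1}$. A change is *loose* if $\ell_i$ and $\ell_{i+1}$ each lie on only one edge and $d_i=d_{i+1}$. Otherwise it is *rigid*. If $H$ separates the two leaves of a rigid change $i$, then swapping $e_i$ and $e_{i+1}$ in $\sigma$ violates a direction or an equality of leaves. So $g_H$ vanishes on the swapped order. We obtain witnesses in two situations.

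**(A)** *There are rigid changes $i$ and $j$ with $i+1<j$.* Let $H$ split $\{e_i,e_{i+1}\}$ and $\{e_j,e_{j+1}\}$, and obtain $\tau$ by bracketing both pairs in $\sigma$. The two orders with one swap have value zero. The order with both swaps has coefficient $+1$, so it cannot cancel $g_H(\sigma)$. Thus $\tau$ is a witness for $g_H$.

**(B)** *There is a rigid change $i$ with $2\le i\le k-2$, and the edges other than $e_i,e_{i+1}$ contain two different leaves.* Let $H$ split $\{e_i,e_{i+1}\}$ and its complement. Mark $e_1,\dots,e_{i+1}$ old. Starting from $[e_k,e_1]$, bracket $e_2,\dots,e_{i-1}$ successively on the right, and then $e_{k-1},\dots,e_{i+2}$ successively on the left. Call the result $\alpha$.

The only word of $\alpha$ with all new edges before all old ones is $e_{i+2}\cdots e_ke_1\cdots e_{i-1}$, with coefficient $+1$. By (6) and rigidity, $\tau=\alpha\,[e_i,e_{i+1}]$ satisfies $g^\circ(\tau)=g_H(\sigma)\neq0$. Thus $\tau$ is a witness for $g^\circ$.

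It remains to show that if neither (A) nor (B) applies, then $M$ is in Family 2 or 3.

Suppose first that some $i$ with $2\le i\le k-2$ is a rigid change. As (B) fails, all edges other than $e_i,e_{i+1}$ have the same leaf $a$. If neither $\ell_i$ nor $\ell_{i+1}$ were $a$, then $i-1$ and $i+1$ would be rigid changes, and (A) would apply. So $M$ is in Family 2.

Now suppose that each $i$ with $2\le i\le k-2$ is either a loose change or not a change. Consecutive indices are of the same kind, since a leaf cannot lie both on exactly one edge and on several. As (A) fails, one of $1$ and $k-1$ is not a rigid change. By symmetry, assume that it is $1$.

- If none of $2,\dots,k-2$ is a change, then $\ell_2=\dots=\ell_{k-1}$. This leaf is repeated, so a change at $1$ would be rigid. Hence $\ell_1=\ell_2$, and $M$ is in Family 2.
- If all of them are loose changes, then $\ell_2$ lies on only one edge. So $1$ is a change, and it is loose. Hence $\ell_1,\dots,\ell_{k-1}$ each lie on only one edge and $d_1=\dots=d_{k-1}$, so $M$ is in Family 3. ∎
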